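# A Volume Law for Learning-Aided Resource Allocation: The Exact Exchange Rate Between Learned Bits and Buffer Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learn-and-adapt schemes shorten queues by adding a learned Lagrange multiplier to a queue-based price. This paper determines how much learning can gain, including the leading constant. The network has $d\ge2$ queues, i.i.d. states, strongly convex costs, a locally quadratic dual function, and queue increments with a density. The optimal multiplier is an unknown point of a compact set $\Lambda\subset(0,\infty)^d$ of positive volume. Allocations minimize the Lagrangian at a price that is an arbitrary randomized function of the queues and of a learned label with $M$ values. For every $1\le M=o\big((\mu\log\frac1\mu)^{-d/2}\big)$, the smallest buffer of a given convex shape that allows long-run optimality gap $\mu$ with rare overflow has volume
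$$\frac{1+o(1)}{M}\Big(\frac{d}{4\mu}\Big)^{d}\int_\Lambda\det\Sigma_\lambda\,d\lambda ,$$
where $\Sigma_\lambda$ is the covariance of the queue increments at the optimum. The lower bound holds even for labels supplied by an oracle. It is attained by controllers that store nothing but the label. The optimal mean backlog is determined within a factor $1+O(\log d/d)$.

## I. Introduction

The stochastic dual gradient (SDG) method prices each resource in proportion to a queue length. It comes within $O(\mu)$ of the optimal cost with queues of order $1/\mu$ [2]. Most of this backlog only represents the optimal multiplier, and can be replaced by a stored estimate [3], [4]. For strongly convex costs, the online SAGA method of Chen, Mokhtari, Wang, Ribeiro and Giannakis [1] uses this idea to obtain the cost-delay tradeoff $[\mu,\log^2(\mu)/\sqrt\mu]$. A simpler learner achieves the same tradeoff in [5].

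It is natural to ask how much of this gain needs learning, and what a given amount of learning is worth. Nonlinear queue-based prices, for instance, are effective in other models [6]. The square-root lower bound $\Omega(1/\sqrt\mu)$ of [7], [8], recently matched for a controlled single-server queue in [9], holds with known statistics and so cannot answer these questions. Limited memory has been studied for load balancing [10] and for throughput under noisy observations [11]. Those works do not treat the cost-delay tradeoff.

This paper answers both questions to first order. The contributions are as follows, under assumptions (as1)–(as4) below.

- **c1)** We prove a lower bound with a sharp constant for all price-based controllers whose learner outputs one of $M$ values. The constant involves neither the Hessian of the dual function nor the shape of the buffer.
- **c2)** We attain this constant for every $1\le M=o((\mu\log\frac1\mu)^{-d/2})$. In this range each learned bit asymptotically halves the required buffer volume, starting with the first bit. The case $M=1$ gives the exact limit of memoryless pricing.
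- **c3)** We find the number of bits needed for a buffer of size $\log^2(\mu)/\sqrt\mu$, the scale reached in [1], up to an additive $o(1)$.

The formula is analogous to Zador's law for quantization [12]. The lower bound uses an optimal transport potential as a Lyapunov function. It adapts Cordero-Erausquin's proof of the logarithmic Sobolev inequality [13] and combines it with the idea of Shannon's rate-distortion lower bound [14]. The constructions use random search and long holding times, as in finite-memory learning [15], and standard exponential drift bounds [16].

*Outline.* Sections II and III give the model and the problem. Section IV describes the controllers, and Section V proves their optimality. Examples and conclusions follow in Sections VI and VII.

*Notation.* We write $\overline{X_t}:=\limsup_{T}\frac1T\sum_{t\le T}\mathbb EX_t$ and $\|y\|_H^2:=y^\top Hy$. The symbol $|\cdot|$ denotes volume, $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$, and $\mathrm h(p):=-\int p\log p$. Positive constants $c,C$ may change between lines and do not depend on $\mu$ or $t$.

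## II. Network Modeling Preliminaries

**Queues and costs.** There are $d\ge2$ queues, with $q_1=0$. In slot $t$ a state $s_t$ is observed, and an allocation $x_t\in\mathcal X$ is made at cost $\Psi(x_t;s_t)$. With a fixed matrix $A$ and arrivals $v(s_t)$,
$$q_{t+1}=[\,q_t+Ax_t+v(s_t)\,]^+ .$$

**Prices.** For $\gamma\in\mathbb R^d$, let $x(\gamma,s)$ minimize $\Psi(x;s)+\gamma^\top(Ax+v(s))$ over $\mathcal X$. Put $g(\gamma,s):=Ax(\gamma,s)+v(s)$. The dual function $D(\gamma)$ is the expected minimum. It is concave, and $\nabla D(\gamma)=\mathbb Eg(\gamma,s)$.

**Uncertainty.** The law of $s_t$ is an unknown member of a known family $\{P_\lambda:\lambda\in\Lambda\}$, indexed by the optimal multiplier. The set $\Lambda\subset(0,\infty)^d$ is compact and $|\Lambda|>0$. The dual function under $P_\lambda$ is $D_\lambda$.

**(as1)** *The states are i.i.d., $\mathcal X$ is compact and convex, and $v$ and $\Psi$ are bounded. The cost is continuous and $\sigma$-strongly convex in $x$.*

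**(as2)** *As $e\to0$, $\nabla D_\lambda(\lambda+e)=-H_\lambda e+o(\|e\|)$ uniformly in $\lambda$, where $H_\lambda\succ0$ is continuous in $\lambda$.*

**(as3)** *The matrix $\Sigma_\lambda:=\mathbb E_\lambda[g(\lambda,s)g(\lambda,s)^\top]$ is positive definite and continuous in $\lambda$.*

**(as4)** *Under $P_\lambda$, the vector $g(\lambda,s)$ has a density. The law of $g(\gamma,s)$ converges to that of $g(\lambda,s)$ in total variation as $\gamma\to\lambda$.*

By (as1), $g$ is Lipschitz in $\gamma$ and $\|g\|\le G$ for some constant $G$. Only the lower bound uses (as4).

## III. Allocation With Finitely Many Learned Values

### A. Problem formulation

An *$M$-level controller* allocates $x_t=x(\gamma_t,s_t)$ at the price
$$\gamma_t=f(q_t,z_t,\xi_t),\qquad z_t\in\{1,\dots,M\}.$$
The measurable map $f$ does not depend on $\lambda$ or $t$. The seed $\xi_t$ is uniform on $[0,1]$. The seed and $s_t$ are independent of each other and of the history $\mathcal F_t$, which includes $(q_t,z_t)$.

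The label $z_t$ may come from any causal mechanism, even one that knows $\lambda$. We call the controller *autonomous* if $z_{t+1}$ is a randomized function of $(q_t,z_t)$ that does not depend on $\lambda$.

SDG has $M=1$. The schemes of [1], [4], [5] become $M$-level controllers once their learned multiplier is rounded to $M$ values, whatever data the learner keeps.

The optimal cost under $P_\lambda$ is $D_\lambda(\lambda)$. Call a controller *$\mu$-optimal* if, for every $\lambda\in\Lambda$,
$$Q_\lambda:=\overline{\|q_t\|_1}<\infty,\qquad \mathrm{gap}_\lambda:=\overline{\Psi(x_t;s_t)}-D_\lambda(\lambda)\le\mu .$$

Fix a compact convex buffer shape $\Omega\subset\mathbb R_+^d$ with $|\Omega|=1$. A cube models separate buffers, and a simplex models a shared one. Taking infima over $\mu$-optimal $M$-level controllers, define:

- $B^*(\mu,M)$, the infimum of those $B$ for which the overflow frequency $\overline{\mathbf 1\{q_t\notin B\Omega\}}$ is at most $\mu$ for every $\lambda$;
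- $Q^*(\mu,M)$, the infimum of $\sup_\lambda Q_\lambda$.

Both will be compared with
$$B_0(\mu,M):=\frac{d}{4\mu}\Big(\frac{\mathcal V}{M}\Big)^{1/d},\qquad \mathcal V:=\int_\Lambda\det\Sigma_\lambda\,d\lambda .$$

### B. The gap in dual form

Write $g_t:=g(\gamma_t,s_t)$, and let $u_t:=q_{t+1}-q_t-g_t\ge0$ be the unused service. For a price with error $e=\gamma-\lambda$, put
$$J(\gamma):=-e^\top\nabla D_\lambda(\gamma),\qquad R(\gamma):=D_\lambda(\gamma)-D_\lambda(\lambda)+J(\gamma).$$

**Lemma 1.** *Under (as1) and (as2), the following hold, the first two uniformly in $\lambda$.*

*(i) As $e\to0$, $J\sim\|e\|_{H_\lambda}^2$ and $R\sim\frac12\|e\|^2_{H_\lambda}$.*

*(ii) $R$ is bounded, nonnegative, and nondecreasing along rays from $\lambda$. Also $J\ge c\min\{\|e\|^2,\|e\|\}$.*

*(iii) If $Q_\lambda<\infty$, then $\mathbb E\|q_T\|=o(T)$ and $\mathrm{gap}_\lambda=\overline{R(\gamma_t)+\lambda^\top u_t}$.*

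*Proof.* See Appendix A. ∎

## IV. Tiled Learn-and-Adapt Allocation

We cut $\Lambda$ into small tiles and the buffer into small blocks. Each pair of a block and a label serves one tile with an affine price. A search brings the queue to a pair that serves the true multiplier, where it then stays for a very long time.

### A. Tiles and blocks

Fix $\eta\in(0,1/10)$. From here on, constants may depend on $\eta$.

**Lemma 2.** *Under (as3) there is $\delta_0>0$ such that the following holds for all large $N'$. With $\ell:=(1+\eta)(\mathcal V/N')^{1/d}$, the set $\Lambda$ is covered by at most $N'$ tiles $a+\ell S^{-1}[-\frac12,\frac12]^d$. The centers $a$ are bounded, each $S$ belongs to $\{\Sigma_\lambda\}$, and*
$$\operatorname{tr}(S^{-1}\Sigma_\lambda)\le(1+\eta)d\quad\text{whenever }\lambda\in\Lambda,\ \|\lambda-a\|\le\delta_0. \tag{1}$$

*Proof.* See Appendix B. ∎

Take the closed grid cubes of side $\varepsilon$ that meet a slightly shrunken copy of $\Omega$. For small fixed $\varepsilon$ they lie in $\Omega$, their union is connected, and their number $N$ satisfies $N\varepsilon^d\ge(1-\eta)^d$.

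Let $M_0\le M$ of the labels be *working* labels. Apply Lemma 2 with $N'=NM_0$, and set
$$\kappa:=(1-\eta)\frac{4\mu}{d},\qquad b:=\frac{\ell}{(1-\eta)\kappa},\qquad B:=\frac b\varepsilon,\qquad n:=\kappa^{-1/2}.$$
Then
$$B\le\frac{1+\eta}{(1-\eta)^3}\,B_0(\mu,M_0). \tag{2}$$
We work in the range $M=o((\mu\log\frac1\mu)^{-d/2})$. Since $\kappa b^2\asymp 1/(\kappa M_0^{2/d})$, this gives
$$\kappa b^2/\log(1/\kappa)\to\infty,\qquad n=o(b). \tag{3}$$

Scaling the grid cubes by $B$ gives *blocks* $o_j+b[-\frac12,\frac12]^d\subset B\Omega$. The *core* $\mathcal K_j$ is block $j$ with a margin of width $2^{d+2}n$ removed. Assign a tile $(a,S)$ to each pair of a block $j$ and a working label, using every tile. The affine price of that pair is
$$\alpha(q):=a+\kappa S^{-1}(q-o_j). \tag{4}$$
This is the effective multiplier of [1], with a quantized learned term and the matrix gain $\kappa S^{-1}$. We take $\varepsilon$ small enough that Lemma 2 applies and $\|\alpha(q)-a\|\le\delta_0/2$ on the block, for every $M_0\ge1$.

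A pair $(q,z)$ is *settled* if $z$ is a working label and the ball of radius $G$ about $q$ lies in a core.

For the analysis, choose for each $\lambda$ a pair $(j,z^\circ)$ whose tile contains $\lambda$. The point $q^\circ$ with $\alpha(q^\circ)=\lambda$ lies in $o_j+(1-\eta)b[-\frac12,\frac12]^d$. For small $\mu$ it is therefore at least $\eta b/3$ inside the core. Let $\chi$ bound the condition numbers of the $\Sigma_\lambda$, and put $\theta:=\eta/(6\sqrt\chi)$. The *home set* is
$$\mathcal H:=\{(q,z^\circ):\|q-q^\circ\|\le\theta b\}.$$

The price $\pi_y(q):=w(q-y)/\|q-y\|$, taken as zero at $q=y$, steers the queue toward $y$ under every $\lambda$. The constants $w$ and $\rho_0$ are fixed in Appendix D. To *redraw* is to choose the next label uniformly among all $M$ labels.

### B. Search with spare labels

Choose targets $y_1,\dots,y_K$ that form a $\theta b/2$-net of the union of the blocks. Their number does not depend on $\mu$. Reserve one *transit* label for each target, so that $M_0=M-K$.

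> **Algorithm 1** (for $M\to\infty$). In each slot:
> 1. If $(q,z)$ is settled, post $\alpha(q)$ and keep the label.
> 2. If $z$ is a working label and $(q,z)$ is not settled, post $\pi_{o_1}(q)$ and redraw.
> 3. If $z$ is transit label $k$, post $\pi_{y_k}(q)$. Redraw if $\|q-y_k\|\le\rho_0$, and otherwise keep the label.

### C. Search without spare labels

For fixed $M$ no label can be spared, so $M_0=M$. The position of the queue within a margin must then record where it is heading.

Number the $2^{d-1}$ vertices of each facet of each core. For vertex number $i$, shift a copy of the facet outward by $3in$, and call this copy a *plate*. Let $y$ be the shifted vertex. The plate has the affine price
$$\alpha(q):=\kappa(q-y)-\Big(\max_{\lambda\in\Lambda}\|\lambda\|_\infty\Big)\operatorname{sign}(y-o_j).$$
Checking one coordinate at a time shows that
$$(\alpha(y)-\lambda)^\top(q-y)\ge0\quad\text{for all $q$ in the plate and all }\lambda\in\Lambda. \tag{5}$$

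The *room* of a core or plate is its open $n$-neighborhood. The rooms are disjoint and stay at distance at least $n$ from all block boundaries.

> **Algorithm 2** (for fixed $M\ge1$). In each slot:
> 1. If $q$ is in the room of a core or plate $\mathcal K$, select the price $\alpha(q)+\frac{2w}{n}(q-\Pi_{\mathcal K}q)$ and keep the label.
> 2. Otherwise, select the price $\pi_{o_1}(q)$ and redraw.
> 3. Post the selected price with probability $1-\kappa^2$. Otherwise post a *kick* $w\omega$, with $\omega$ uniform on the unit sphere.

## V. Optimality of Tiled Allocation

The lower bound rests on the fact that a near-optimal queue must spread over a definite volume. Let $Z_\lambda:=(4\pi\mu/d)^{d/2}(\det H_\lambda)^{-1/2}$.

**Lemma 3.** *Assume (as1)–(as4), fix $\lambda$ and $\eta$, and take a sequence of $\mu$-optimal controllers with $\mu\to0$. Let $p$ be the law of $q_\tau$, where $\tau$ is uniform on $\{1,\dots,T\}$ and $T$ is sufficiently large for each controller. Let $\mathcal E$ be bounded Borel sets with $p(\mathcal E)\to1$. Then there are bounded probability densities $\hat p$ on $\mathcal E$ such that $\hat p\le(1+o(1))p$ as measures, and*
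$$\mathrm h(\hat p)\ge\log\Big[\Big(\frac d{4\mu}\Big)^dZ_\lambda\det\Sigma_\lambda\Big]+\frac d2-(3d+1)\eta-o(1). \tag{6}$$

*Proof.* See Appendix C. ∎

A given queue and label can yield an accurate price only for a small set of multipliers. The volumes in Lemma 3 therefore add up.

**Theorem 1.** *Assume (as1)–(as4). For any $M=M(\mu)\ge1$,*
$$\liminf_{\mu\to0}\frac{B^*}{B_0}\ge1,\qquad \liminf_{\mu\to0}\frac{Q^*}{B_0}\ge\frac d{\mathrm e}.$$

*Proof.* Take a sequence of $\mu$-optimal controllers with overflow frequency at most $\mu$ for the buffers $B\Omega$. By Lemma 1 there is $\delta>0$ such that, for all $\lambda$ and $\gamma$,
$$W_\lambda(\gamma):=\frac{d\,\mathrm e^{-\eta}}{4\mu}\min\{\|\gamma-\lambda\|^2_{H_\lambda},\delta^2\}\le\frac d{2\mu}R(\gamma).$$
Moreover,
$$\sup_\gamma\int_\Lambda Z_\lambda^{-1}\mathrm e^{-W_\lambda(\gamma)}\,d\lambda\le \mathrm e^{d\eta/2}+o(1). \tag{7}$$
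Indeed, the region $\|\lambda-\gamma\|>\mu^{1/4}$ contributes $O(\mu^{-d/2}\mathrm e^{-c/\sqrt\mu})$. On the rest, $H_\lambda$ is within a factor $1+o(1)$ of a constant matrix, and a Gaussian integral gives the bound.

Put $\widetilde W_\lambda(q):=\min_z\mathbb E_\xi W_\lambda(f(q,z,\xi))$. Fix $\lambda$ and apply Lemma 3 with $\mathcal E=B\Omega$. For $T$ large, Lemma 1(iii) gives
$$\int\widetilde W_\lambda\,\hat p\le(1+o(1))\,\mathbb EW_\lambda(\gamma_\tau)\le\frac d2+o(1).$$
Jensen's inequality gives $\log\int_{\mathcal E}\mathrm e^{-\widetilde W_\lambda}\ge\mathrm h(\hat p)-\int\widetilde W_\lambda\hat p$. Together with (6), this yields
$$\liminf\Big(\frac{4\mu}d\Big)^dZ_\lambda^{-1}\int_{B\Omega}\mathrm e^{-\widetilde W_\lambda(q)}dq\ \ge\ \mathrm e^{-(3d+1)\eta}\det\Sigma_\lambda . \tag{8}$$

By Jensen's inequality again, $\mathrm e^{-\widetilde W_\lambda(q)}\le\sum_z\mathbb E_\xi\,\mathrm e^{-W_\lambda(f(q,z,\xi))}$. Integrate (8) over $\Lambda$, using Fatou's lemma and (7):
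$$\mathrm e^{d\eta/2}\liminf\,(4\mu/d)^dMB^d\ge \mathrm e^{-(3d+1)\eta}\,\mathcal V .$$
Letting $\eta\to0$ proves the first claim.

For the second, suppose that $Q_\lambda\le Q$ for all $\lambda$, with $Q>0$. Take $\mathcal E$ to be a large bounded part of $\mathbb R^d_+$, and add $d\|q\|_1/Q$ to $\widetilde W_\lambda$. This raises $\int\widetilde W_\lambda\hat p$ by at most $d+o(1)$. In the last step, $B^d$ is replaced by $\int_{\mathbb R_+^d}\mathrm e^{-d\|q\|_1/Q}dq=(Q/d)^d$. The conclusion therefore holds with $\mathrm eQ/d$ in place of $B$. ∎

For the matching upper bound, we first show that both searches can reach the home set.

**Lemma 4.** *Assume (as1)–(as3) and (3). Run Algorithm 1 with $M\to\infty$, or Algorithm 2 with $M$ fixed. There is $C_1$ such that the following hold for small $\mu$, uniformly in $\lambda$.*

*(i) $\mathbb P(\|q_t\|>C_1/\kappa+x)\le C\mathrm e^{-cx}$ for all $t$ and all $x\ge0$.*

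*(ii) From any unsettled pair with $\|q\|\le2C_1/\kappa$, the set $\mathcal H$ is reached within $\kappa^{-2}$ slots with probability at least $\exp(-o(\kappa b^2))$.*

*Proof.* See Appendix D. ∎

**Theorem 2.** *In the setting of Lemma 4, the controller is $\mu$-optimal for all small $\mu$. Uniformly in $\lambda$, its overflow frequency for $B\Omega$ is $O(\mu^{10})$, and $Q_\lambda\le\max_{q\in B\Omega}\|q\|_1+o(1)$.*

*Proof.* See Appendix E. ∎

**Theorem 3 (Volume law).** *Assume (as1)–(as4) and $d\ge2$. If $\mu\to0$ and $1\le M=o((\mu\log\frac1\mu)^{-d/2})$, then for every compact convex $\Omega\subset\mathbb R^d_+$ of unit volume,*
$$B^*(\mu,M)=(1+o(1))\,\frac d{4\mu}\Big(\frac1M\int_\Lambda\det\Sigma_\lambda\,d\lambda\Big)^{1/d}. \tag{9}$$
*In the same range,*
$$\frac d{\mathrm e}-o(1)\le\frac{Q^*(\mu,M)}{B_0(\mu,M)}\le(d!)^{1/d}+o(1). \tag{10}$$
*Autonomous controllers achieve both upper bounds.*

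*Proof.* Theorem 1 gives the lower bounds. Every sequence $\mu\to0$ has a subsequence on which $M$ is constant or tends to infinity. Use Algorithm 2 in the first case and Algorithm 1 in the second, so that $M_0/M\to1$. Theorem 2 and (2) give $\limsup B^*/B_0\le(1+\eta)/(1-\eta)^3$, and $\eta$ is arbitrary. For (10), take the simplex $\Omega=\{q\ge0:\|q\|_1\le(d!)^{1/d}\}$. ∎

**Remark 1 (Bits needed at the scale of online SAGA).** By (9) and monotonicity in $M$, the least $M$ that allows $B=\log^2(\mu)/\sqrt\mu$ satisfies
$$\log_2M=\frac d2\log_2\frac1\mu-2d\log_2\log\frac1\mu+\log_2\big[(d/4)^d\mathcal V\big]+o(1).$$
No learner can pass fewer bits to the allocator. Algorithm 1 needs no further memory and stores no samples.

**Remark 2 (Range of $M$).** Since $\mathrm h(\hat p)\le d\log B$, inequality (6) also gives $B^*\ge c/\sqrt\mu$ for every $M$, in line with [7], [8]. Thus (9) fails when $M\mu^{d/2}\to\infty$. The range in Theorem 3 is the largest possible up to the logarithm.

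## VI. Examples

**Cloud network.** Consider the network of [1, Sec. VI], with quadratic link and power costs and independent, uniformly distributed arrivals and energy prices. Let the mean arrivals and the efficiency factors of the data centers be unknown. Restrict to a small box of multipliers on which all allocations lie strictly between their bounds.

Flow balance then determines the unknown parameters continuously from $\lambda$. Near $\lambda$, the gradient $\nabla D_\lambda$ is affine, and $H_\lambda=AFA^\top\succ0$ for a positive diagonal matrix $F$. The coordinates of $g(\gamma,s)$ are independent, with densities that shift and scale continuously in $\gamma$. Hence (as1)–(as4) hold. For the sizes $d=8$ and $d=40$ used in [1], the two constants in (10) differ by factors below $1.28$ and $1.08$.

**Parallel queues.** Let $A=-I$ and $\Psi=\|x\|^2/2$, with ample capacity. Let the arrivals be $\lambda$ plus independent centered uniform noises of variances $\sigma_i^2$. Take $\Lambda$ to be a box with sides $l_i$, and let $\Omega$ be the unit cube. Then
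$$B^*(\mu,1)\sim\frac d{4\mu}\Big(\prod_i l_i\sigma_i^2\Big)^{1/d}.$$

For comparison, shifted SDG with stepsizes $\kappa_i=l_i/B$ is a linear recursion if the boundaries are ignored. That recursion has stationary gap $\sum_i\kappa_i\sigma_i^2/(4-2\kappa_i)$. This leads to the same formula with the arithmetic mean in place of the geometric mean. Algorithm 2 gains the ratio of the two means by coupling queues that are physically independent.

## VII. Concluding Remarks

Under (as1)–(as4), and in the range of Theorem 3, price-based control needs the product of the buffer volume and the number of learned values to be asymptotically $(d/4\mu)^d\mathcal V$. This is attained by prices whose local gain is proportional to the inverse noise covariance.

The results concern long-run averages only. Algorithm 2 relies on very rare events and serves to show that the constant is sharp. The exact constant in (10), the window around $M\asymp\mu^{-d/2}$, and the effect of a deadline for convergence remain open.

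## Appendix

### A. Proof of Lemma 1

For a unit vector $\omega$, let $j(r):=-\omega^\top\nabla D_\lambda(\lambda+r\omega)$. This function is nondecreasing, and $j(r)\sim r\|\omega\|_{H_\lambda}^2$ as $r\to0$. At $\gamma=\lambda+r\omega$,
$$J=rj(r),\qquad R=\int_0^r(j(r)-j(r'))\,dr'.$$
These formulas give (i) and all of (ii) except boundedness. Boundedness follows from
$$R(\gamma)=\mathbb E_\lambda[\Psi(x(\gamma,s);s)+\lambda^\top g(\gamma,s)]-D_\lambda(\lambda). \tag{11}$$

The sequence $m_t:=\mathbb E\|q_t\|_1$ starts at zero and has bounded increments, so $\sum_{t\le T}m_t\ge c\,m_T^2$. Hence $Q_\lambda<\infty$ implies $m_T=O(\sqrt T)$. Averaging (11) and using $\sum_{t\le T}g_t=q_{T+1}-\sum_{t\le T}u_t$ gives (iii). ∎

### B. Proof of Lemma 2

Choose $\delta_0$ so that $\operatorname{tr}(\Sigma_{\lambda'}^{-1}\Sigma_\lambda)\le(1+\eta)d$ whenever $\|\lambda-\lambda'\|\le3\delta_0$. By compactness and continuity, $\Lambda$ is covered by finitely many cubes $\mathcal U_i$ of diameter at most $\delta_0$, with points $\lambda_i\in\mathcal U_i\cap\Lambda$, such that
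$$\sum_i|\mathcal U_i|\det\Sigma_{\lambda_i}\le(1+\eta)\mathcal V .$$

Cover $\mathcal U_i$ by the tiles that meet it in the lattice tiling with $S=\Sigma_{\lambda_i}$. Each tile has volume $\ell^d/\det S$. As $N'\to\infty$, the total number of tiles is at most $(1+o(1))(1+\eta)^{1-d}N'\le N'$. Each center is eventually within $2\delta_0$ of its $\lambda_i$, which gives (1). ∎

### C. Proof of Lemma 3

Drop the subscript $\lambda$. By Lemma 1, for large $T$,
$$\frac{1+\mathbb E\|q_{T+1}\|}{T}\le\mu,\qquad \mathbb E[R(\gamma_\tau)+\lambda^\top u_\tau]\le\mu+\mu^2 .$$
Hence $\mathbb E\|u_\tau\|=O(\mu)$, and $\mathbb P(\|\gamma_\tau-\lambda\|>\delta)=O(\mu)$ for each fixed $\delta>0$.

Let $k$ be the probability density proportional to $\exp(-\sqrt{1+\eta^2\|y\|^2/G^2})$. It is smooth and symmetric, and
$$k(y+y')\ge\mathrm e^{-\eta}k(y)\quad\text{for }\|y'\|\le G. \tag{12}$$

**Step 1: smoothing hardly changes $p$.** Let $\nu$ be the law of $g(\lambda,s)$. By (as4), the law of $(q_\tau,g_\tau)$ is within $o(1)$ of $p\otimes\nu$ in total variation. For every $\epsilon>0$,
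$$\mathbb P(u_\tau\ne0)\le\frac{\mathbb E\|u_\tau\|}{\epsilon}+\sum_i\sup_x\nu\{g_i\in[x-\epsilon,x)\}+o(1).$$
Since $\nu$ has a density, it follows that $\mathbb P(u_\tau\ne0)\to0$. The laws of $q_\tau$ and $q_{\tau+1}$ differ by $O(1/T)$, so $\|p-p*\nu\|_{\rm TV}\to0$. For every $m$,
$$\|p-p*k\|_{\rm TV}\le2m\|p-p*\nu\|_{\rm TV}+\|\nu^{*m}-\nu^{*m}*k\|_{\rm TV}.$$

The last term tends to zero as $m\to\infty$. To see this, note that a bounded truncation of the density of $\nu$ has a continuous self-convolution. Thus $\nu*\nu$ dominates a positive multiple of the uniform law on some cube. A sum of $m$ increments therefore contains a binomial number of such uniform summands, and this number tends to infinity in probability.

A sum of $i$ uniform summands has independent unimodal coordinates with densities $O(i^{-1/2})$. Shifting it by $y$ changes its law by $O(\|y\|i^{-1/2})$ in total variation. Integrating against $k(y)$ proves the claim. We conclude that
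$$\|p-p*k\|_{\rm TV}\to0. \tag{13}$$

Choose $\delta$ so that $\|\gamma-\lambda\|\le\delta$ implies
$$\mathbb E[g(\gamma,s)g(\gamma,s)^\top]\succeq\mathrm e^{-\eta}\Sigma,\qquad \|\nabla D(\gamma)\|^2_{H^{-1}}\le2\mathrm e^{2\eta}R(\gamma). \tag{14}$$
Let $\mathcal G:=\{\|\gamma_\tau-\lambda\|\le\delta\}$ and $p_{\mathcal G}:=\mathbb P(q_\tau\in\cdot\,,\mathcal G)$. Restrict the minimum of the measures $p$ and $p_{\mathcal G}*k$ to $\mathcal E$. By (13), the result has mass $m_0\to1$. Let $\hat p$ be its normalized density, which is bounded because $k$ is.

**Step 2: a convex test function.** The Gaussian density $Z^{-1}\exp(-d\|y\|_H^2/(4\mu))$ has entropy $\log Z+d/2$, and its mean of $\|y\|_H^2$ is $2\mu$. Condition it on $\|y\|_H\le r\sqrt\mu$, where $r=r(\eta)$ is large. This gives a density $\psi$ with
$$\mathrm h(\psi)\ge\log Z+\frac d2-\eta,\qquad\int\|y\|_H^2\,\psi\le2\mu. \tag{15}$$

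We use two facts about compactly supported probability densities $\hat p$ and $\psi$. There is a convex function $\varphi$ whose gradient pushes $\hat p$ forward to $\psi$ [17]. Any such function satisfies
$$\hat p=\psi(\nabla\varphi)\det\nabla^2\varphi\qquad\hat p\text{-a.e.}, \tag{16}$$
where $\nabla^2\varphi$ is the absolutely continuous part of its distributional Hessian [18].

Replace $\varphi$ by the supremum of its affine minorants with slopes in $\operatorname{supp}\psi$. This leaves $\nabla\varphi$ unchanged $\hat p$-a.e. It also makes $\varphi$ finite on $\mathbb R^d$, with $\|\nabla\varphi\|_H\le r\sqrt\mu$.

Put $F:=\varphi*k$. It is smooth, convex and $O(\sqrt\mu)$-Lipschitz. The distributional Hessian of $\varphi$ is a positive semidefinite measure, so (12) gives $\nabla^2F(q+y)\succeq\mathrm e^{-\eta}\nabla^2F(q)$ for $\|y\|\le G$.

**Step 3: the drift of $F$.** By Taylor's formula,
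$$F(q_{\tau+1})-F(q_\tau)\ge\nabla F(q_\tau)^\top g_\tau+\tfrac12\mathrm e^{-\eta}g_\tau^\top\nabla^2F(q_\tau)g_\tau-C\sqrt\mu\,\|u_\tau\| .$$
The mean of the left side telescopes to $O(\mu^{3/2})$. Off $\mathcal G$, the quadratic term is nonnegative and the linear term has mean $O(\mu^{3/2})$.

Let $X:=\mathbb E[\mathbf 1_{\mathcal G}\operatorname{tr}(\Sigma\nabla^2F(q_\tau))]$. By (14) and the Cauchy–Schwarz inequality,
$$\tfrac12\mathrm e^{-2\eta}X\le\big(\mathbb E\,\mathbf 1_{\mathcal G}\|\nabla F(q_\tau)\|_H^2\big)^{1/2}\big(2\mathrm e^{2\eta}\,\mathbb ER(\gamma_\tau)\big)^{1/2}+O(\mu^{3/2}).$$
Jensen's inequality and (15) give
$$\mathbb E\,\mathbf 1_{\mathcal G}\|\nabla F(q_\tau)\|_H^2\le\int\|\nabla\varphi\|_H^2\,(p_{\mathcal G}*k)\le2\mu+(1-m_0)r^2\mu .$$
Therefore $X\le(4+o(1))\mathrm e^{3\eta}\mu$.

For a lower bound on $X$, use $p_{\mathcal G}*k\ge m_0\hat p$ and drop the singular part of the Hessian. The arithmetic-geometric mean inequality, Jensen's inequality and (16) then give
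$$X\ge m_0\int\hat p\operatorname{tr}(\Sigma\nabla^2\varphi)\ge m_0\,d\,(\det\Sigma)^{1/d}\exp\frac{\mathrm h(\psi)-\mathrm h(\hat p)}d .$$
Comparing the two bounds on $X$ and using (15) yields (6). ∎

### D. Proof of Lemma 4

**Steering.** Let $C_0\ge1$ bound the norms of all affine prices $\alpha$ on their blocks. Consider $\gamma=w'\omega+\zeta$, where $\|\omega\|=1$ and $\|\zeta\|\le C_0$. For large $w'$, Lemma 1(ii) gives
$$w'\omega^\top\nabla D_\lambda(\gamma)=-J(\gamma)-(\zeta-\lambda)^\top\nabla D_\lambda(\gamma)\le-cw'+C .$$
We can therefore fix $w$ so that $\omega^\top\nabla D_\lambda(\gamma)\le-c$ for all $w'\ge w$.

Let $\rho$ be the distance to a closed convex set $\mathcal K\subset\mathbb R^d_+$. For $q\notin\mathcal K$,
$$\rho([q+g]^+)\le\|q+g-\Pi_{\mathcal K}q\|\le\rho(q)+\nabla\rho(q)^\top g+\frac{G^2}{2\rho(q)} .$$
Fix $\rho_0$ large. Suppose that $\rho(q_t)\ge\rho_0$, and that with conditional probability at least $1-\kappa^2$ the price has the form $w'\nabla\rho(q_t)+\zeta$ above. The increment $\Delta\rho$ is bounded by $G$. For small $\kappa$ and a small constant $c_2$, it follows that
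$$\mathbb E[\Delta\rho\mid\mathcal F_t]\le-c,\qquad\mathbb E[\mathrm e^{c_2\Delta\rho}\mid\mathcal F_t]\le1-c. \tag{17}$$
In particular, such prices bring $\rho$ below $\rho_0$ in mean time $O(\rho)$.

**Part (i).** All blocks lie within $O(1/\kappa)$ of the origin. If $\|q\|\ge C_1/\kappa$ with $C_1$ large, every price other than a kick is within distance $1$ of $wq/\|q\|$. By (17) with $\mathcal K=\{0\}$,
$$\mathbb E\,\mathrm e^{c_2\|q_{t+1}\|}\le(1-c)\,\mathbb E\,\mathrm e^{c_2\|q_t\|}+C\mathrm e^{c_2C_1/\kappa}.$$
Iterating and applying Markov's inequality gives (i).

**Part (ii) for Algorithm 1.** From the given unsettled pair, a redraw occurs in mean time $O(1/\kappa)$. With probability $1/M$ it selects the transit label whose target is nearest to $q^\circ$. That target is reached in mean time $O(1/\kappa)$. With probability $1/M$ the next redraw selects $z^\circ$, and the pair is then in $\mathcal H$.

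The probability of success within $\kappa^{-2}$ slots is thus at least $1/(2M^2)$. This is $\exp(-o(\kappa b^2))$ by (3).

**Part (ii) for Algorithm 2.** Here $b\asymp\kappa b^2\asymp1/\kappa$. We build a route from two kinds of moves.

*Hop.* Let $y\ge0$ be within $C\kappa^{-4/5}$ of the queue. We claim that, with probability at least $\exp(-O(\kappa^{-4/5}\log\frac1\kappa))$, the queue comes within $\rho_0$ of $y$ in $O(\kappa^{-4/5})$ slots with its label unchanged.

Generate a candidate label in every slot, to be used if a redraw is due. Call a slot favorable if it has a kick within distance $1$ of $\pi_y(q_t)$ and its candidate equals the current label. At $q_t=y$, use any fixed direction in this definition. A slot is favorable with the same probability $c\kappa^2$ whatever the past, independently of $s_t$.

Condition on $m$ consecutive favorable slots. The states remain i.i.d., and (17) applies with $\mathcal K=\{y\}$. For $m=\lceil C'\kappa^{-4/5}\rceil$ with $C'$ large, the queue arrives with conditional probability at least $1/2$. The hop therefore succeeds with probability at least $\frac12(c\kappa^2)^m$.

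*Slide.* Let $\mathcal K$ be a plate with designated vertex $q^*$, or the home core with label $z^\circ$ and $q^*=q^\circ$. Start within $\rho_0$ of $\mathcal K$. We claim that, with probability $1-o(1)$, the queue comes within $C\kappa^{-4/5}$ of $q^*$ in at most $\kappa^{-3/2}$ slots, without leaving the room.

In the room, (17) applies whenever $\rho\ge n/2$. The conditional mean of $\mathrm e^{c_2\rho}$ therefore grows by at most $C\mathrm e^{c_2n/2}$ per slot. The probability of leaving within $\kappa^{-3/2}$ slots is $O(\kappa^{-3/2}\mathrm e^{-c_2n/2})=o(1)$.

Let $U$ be a function with
$$\nabla U(q)=\alpha(q)+\tfrac{2w}n(q-\Pi_{\mathcal K}q)-\lambda .$$
It is $c\kappa$-strongly convex, and its gradient is $C\sqrt\kappa$-Lipschitz. On the $G$-neighborhood of the room, $\nabla U$ is bounded and $U$ varies by $O(1/\kappa)$. No service goes unused in a room. By Lemma 1(ii), the drift of $U$ there is at most $-c\|\nabla U\|^2+C\sqrt\kappa$.

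This drift is at most $-c\kappa^{2/5}$ while $\|\nabla U\|>\kappa^{1/5}$. Hence the queue leaves the room or reaches $\|\nabla U\|\le\kappa^{1/5}$ in mean time $O(\kappa^{-7/5})=o(\kappa^{-3/2})$.

We have $\nabla U(q^*)^\top(\Pi_{\mathcal K}q-q^*)\ge0$. For a plate this is (5), and for the home core $\nabla U(q^*)=0$. At a point of the room with $\|\nabla U\|\le\kappa^{1/5}$, strong convexity then gives
$$\kappa^{1/5}\|q-q^*\|\ge\nabla U(q)^\top(q-q^*)\ge c\kappa\|q-q^*\|^2-Cn .$$
Thus $\|q-q^*\|\le C\kappa^{-4/5}$, which proves the claim.

*Route.* An unsettled queue is either outside all blocks or within $O(n)$ of a block facet. In the first case, the price $\pi_{o_1}$ leads to the second case in mean time $O(1/\kappa)$.

Near a facet, a hop to the appropriate plate and a slide bring the queue within $C\kappa^{-4/5}$ of any chosen vertex of that facet. Since $d\ge2$, every edge of a block lies in a facet. The union of the blocks is connected, and touching blocks share a vertex. A bounded number of hops and slides therefore reaches a vertex of the home block.

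Hop to within $\rho_0$ of this vertex. The queue is then outside all rooms, so the next label is $z^\circ$ with probability $1/M$. A hop to the home core and a final slide reach $\mathcal H$.

The route takes $O(\kappa^{-3/2})$ slots. By the strong Markov property, its probability is at least $\exp(-O(\kappa^{-4/5}\log\frac1\kappa))=\exp(-o(\kappa b^2))$. ∎

### E. Proof of Theorem 2

All estimates below are uniform in $\lambda$. If $q$ lies in a core and $z$ is a working label, use (4) to define
$$e:=\alpha(q)-\lambda,\qquad V:=\frac{e^\top Se}{2\kappa}.$$
Otherwise put $e=0$ and $V=0$. Then $\|e\|\le C$ and $\kappa V\asymp\|e\|^2$.

From a settled pair, the label and the core do not change, and $u_t=0$. Hence
$$\Delta V=e_t^\top g_t+\frac\kappa2\,g_t^\top S^{-1}g_t . \tag{18}$$
The price is $\lambda+e_t$ with probability at least $1-\kappa^2$. By Lemma 1(ii),
$$\mathbb E[\Delta V\mid\mathcal F_t]\le-c\|e_t\|^2+C\kappa,\qquad|\Delta V|\le C(\|e_t\|+\kappa). \tag{19}$$

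**Step 1: the queue stays near home.** For a small constant $\beta>0$, (19) gives
$$\mathbb E[\mathrm e^{\beta\Delta V}\mid\mathcal F_t]\le1-c\kappa V_t+C\kappa .$$
Therefore $\mathbb E[\mathrm e^{\beta V_{t+1}}\mid\mathcal F_t]\le\mathrm e^{\beta V_t}+C$ at settled pairs.

For the home pair, $V=\frac\kappa2\|q-q^\circ\|_{S^{-1}}^2$. Let $E_0\asymp\kappa b^2$ be its minimum on the sphere $\|q-q^\circ\|=\eta b/4$. With label $z^\circ$, all points inside this sphere are settled. The choice of $\theta$ ensures that $V\le E_0/2$ on $\mathcal H$.

Put $T_0:=\lceil\mathrm e^{\beta E_0/2}\rceil$. By optional stopping, a queue started in $\mathcal H$ crosses the sphere within $T_0$ slots with probability at most $(\mathrm e^{\beta E_0/2}+CT_0)\mathrm e^{-\beta E_0}=o(1)$.

**Step 2: unsettled slots are rare.** Let $\mathcal N$ be the set of unsettled pairs with $\|q\|\le2C_1/\kappa$, and put $T_1:=\lceil\kappa^{-2}\rceil$. Call a visit to $\mathcal N$ at time $t$ *successful* if there is no visit during $(t+T_1,t+T_0]$.

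By Lemma 4(ii) and Step 1, each visit is successful with conditional probability at least $\exp(-o(\kappa b^2))$. Any $T_0$ consecutive slots contain at most $T_1+1$ successful visits. The long-run frequency of $\mathcal N$ is therefore at most
$$\exp(o(\kappa b^2))\,\frac{T_1+1}{T_0}\le\exp(-c\kappa b^2).$$
By (3) and Lemma 4(i), unsettled slots have frequency $O(\kappa^{10})$. This proves the overflow bound.

Lemma 4(i) also gives $\sup_t\mathbb E\|q_t\|^2=O(\kappa^{-2})$. The bound on $Q_\lambda$ then follows from the Cauchy–Schwarz inequality.

**Step 3: the cost.** Write $\langle X\rangle:=\frac1T\sum_{t\le T}\mathbb E[X_t\mathbf 1\{(q_t,z_t)\text{ is settled}\}]$, with $T$ sufficiently large. Since $V\le C/\kappa$, unsettled slots and end terms contribute $O(\kappa^8)$ when $V$ or $V^2$ is telescoped. From (18),
$$\langle J(\lambda+e)\rangle=\frac\kappa2\langle g^\top S^{-1}g\rangle+O(\kappa^2). \tag{20}$$
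Thus $\langle\|e\|^2\rangle=O(\kappa)$ and $\langle V\rangle=O(1)$.

By (19), the drift of $V^2$ at a settled pair is at most $-cV\|e\|^2+C\kappa V+C\kappa^2$. Telescoping gives $\langle V\|e\|^2\rangle=O(\kappa)$, that is,
$$\langle\|e\|^4\rangle=O(\kappa^2). \tag{21}$$

At a settled pair, either $\|\lambda-a\|\le\delta_0$ or $\|e\|\ge\delta_0/2$. In the first case use (1) and the Lipschitz property of $g$. In the second use $\|g\|\le G$. Both give
$$\mathbb E[g_t^\top S^{-1}g_t\mid\mathcal F_t]\le(1+\eta)d+C\|e_t\|+C\kappa^2 .$$
With (20), this yields $\langle J(\lambda+e)\rangle\le\frac\kappa2\big((1+\eta)d+o(1)\big)$.

By Lemma 1, for each $\epsilon>0$ we have $R(\lambda+e)\le(\frac12+\epsilon)J(\lambda+e)+C_\epsilon\|e\|^4$. Kicks and unsettled slots add $O(\kappa^2)$ to the gap, because $R$ and $u_t$ are bounded. Lemma 1(iii) and (21) now give
$$\mathrm{gap}_\lambda\le\frac\kappa4\big((1+\eta)d+o(1)\big)=(1-\eta^2+o(1))\,\mu\le\mu$$
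for all small $\mu$. ∎
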